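\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\Rset{\mathbb R}
\def\Zset{\mathbb Z}
\def\Yset{\mathsf Y}
\def\PE{\mathbb E}
\def\PP{\mathbb P}
\def\rmd{\mathrm d}
\def\1{\mathbf 1}
\newcommand{\Lk}{\mathcal L}
\newcommand{\Mx}{\mathcal M}
\newcommand{\ba}{\mathbf a}
\newcommand{\bn}{\mathbf n}
\newcommand{\bl}{\mathbf l}
\newcommand{\bx}{\mathbf x}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}
\title{The sharp past--future density exponent in the strong law for
U-statistics with $L^r$ kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a stationary ergodic sequence with marginal $\pi$ whose past and future
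have a joint density $\Lambda$ with respect to the product of their laws. For a
Markov chain, $\Lambda$ is the transition density relative to $\pi$. We show that
the condition $\PE[\Lambda^\alpha]<\infty$ guarantees the strong law of large
numbers for all U-statistics of degree $m\ge2$ with kernel in
$L^r(\pi^{\otimes m})$ exactly when $r>1$ and $\alpha\ge(m-1)/(mr-1)$, or $r=1$
and $\alpha>1$. No mixing rate and no envelope for the kernel are assumed. Below
the exponent $(m-1)/(mr-1)$ the law fails even for a finitely dependent Markov
chain. A second counterexample settles the case $r=\alpha=1$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Given random variables $Y_1,Y_2,\dots$ in a space $\Yset$ and a symmetric
function $h:\Yset^m\to\Rset$, the U-statistic with kernel $h$ and degree $m$ is
\[
U_{n,m}(h)\eqdef\binom nm^{-1}\sum_{1\le i_1<\dots<i_m\le n}
h(Y_{i_1},\dots,Y_{i_m}),\qquad n\ge m .
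\]
For independent observations with law $\pi$, \citet{hoeffding} proved the strong
law of large numbers (SLLN)
\begin{equation}\label{eq:slln}
\lim_{n\to\infty}U_{n,m}(h)=\pi^{\otimes m}(h)\quad\text{a.s.}
\end{equation}
for every $\pi^{\otimes m}$-integrable kernel. \citet[Theorem~2.4]{fmpv} obtained
\eqref{eq:slln} for positive Harris chains whose transition kernel $P$ satisfies
\begin{equation}\label{eq:rate}
\|\mu P^k-\mu'P^k\|_{\mathrm{TV}}\le\rho(k)\,[\mu(V)+\mu'(V)]
\end{equation}
for all probability measures $\mu,\mu'$. Here $V\ge1$, $\pi(V)<\infty$ and
$\rho(k)=O(k^{-1-\epsilon})$ for some $\epsilon>0$. Their initial law $\mu$
satisfies $\sup_k\mu P^k(V)<\infty$, and their kernel has an envelope: for some
$\delta>0$,
\begin{equation}\label{eq:envelope}
\big(|h|(\log^+|h|)^{1+\delta}\big)(y_1,\dots,y_m)\le C\sum_{i=1}^mV(y_i).
\end{equation}
They suggest that these conditions are nearly optimal. However,
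\eqref{eq:envelope} is much stronger than a moment condition under
$\pi^{\otimes m}$. For instance, it excludes $|y_1-y_2|^{-1/2}$ whenever $\pi$ is
an atomless law on $\Rset$.

The other strong laws known to us also assume more than such a moment.
\citet{abdghw} treat absolutely regular stationary sequences and kernels bounded
by a product of integrable functions of one variable, a class which contains
\eqref{eq:envelope}. They also give examples where \eqref{eq:slln} fails.
\citet{adamczak} use the same kind of bound for Harris chains in degree two, and
\citet{denker} take kernels in a projective tensor product. \citet{arcones}
assumes moment bounds on $h(Y_{i_1},\dots,Y_{i_m})$ that are uniform in the
indices, and \citet{bertail} assume moments of sums over regeneration blocks.
Conditions on joint densities appear in \citet{dgv} and \citet{giraudo}, where
they are combined with uniform integrability of the summands and give convergence
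in mean.

We determine how far one can go towards replacing \eqref{eq:envelope} by
$\pi^{\otimes m}(|h|^r)<\infty$. No rate in \eqref{eq:rate} allows this, not even
$\rho(k)=0$ for $k\ge m$. What matters is the integrability of the transition
density relative to $\pi$. For $r>1$, it suffices that this density belongs to
$L^{1+\alpha}(\pi^{\otimes2})$ with
\[
\alpha=\frac{m-1}{mr-1},
\]
and no smaller exponent suffices. The positive result needs no mixing rate, and
it covers kernels for which $h(Y_1,\dots,Y_m)$ has infinite mean. It does not need
the Markov property either, once the transition density is replaced by the joint
density of the past and the future. In that generality we settle all values of
$m\ge2$, $r\in[1,\infty)$ and $\alpha>0$.

\section*{Notations}

State spaces are standard Borel. Throughout, $m\ge2$, $r\in[1,\infty)$ and
$\alpha\in(0,\infty)$. We write $\Lk_{r,m}$ for the set of measurable symmetric
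functions $h:\Yset^m\to\Rset$ with
$|h|_r\eqdef(\pi^{\otimes m}(|h|^r))^{1/r}<\infty$. For a random variable $Z$ and
$s>0$, put $\|Z\|_s\eqdef(\PE|Z|^s)^{1/s}$.

For a stationary sequence $(Y_t)_{t\in\Zset}$, the past and the future at time
$t$ are
\[
Y_t^-\eqdef(Y_t,Y_{t-1},\dots),\qquad Y_t^+\eqdef(Y_{t+1},Y_{t+2},\dots).
\]
Their laws $Q^-$ and $Q^+$ are shift-invariant probability measures on
$\Omega\eqdef\Yset^{\{1,2,\dots\}}$.

For a transition kernel $P$ with invariant law $\pi$, the symbols $\PP_\mu$ and
$\PE_\mu$ refer to the chain with $Y_0\sim\mu$, and $\Pi f\eqdef\pi(f)$. When
$\pi(\rmd x)P(x,\rmd y)$ has a density with respect to $\pi^{\otimes2}$, we denote
it by $p(x,y)$ and say that $p$ exists.

\section{Main Results}

We consider the following assumptions.
\begin{description}
\item[A1] The sequence $(Y_t)_{t\in\Zset}$ is stationary and ergodic, with
marginal law $\pi$.
\item[A2$(\alpha)$] The law of $(Y_0^-,Y_0^+)$ has a density $\lambda$ with respect
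to $Q^-\otimes Q^+$, and $\Lambda_t\eqdef\lambda(Y_t^-,Y_t^+)$ satisfies
\[
K_\alpha\eqdef\PE[\Lambda_0^\alpha]
=\int\lambda^{1+\alpha}\,\rmd(Q^-\otimes Q^+)<\infty .
\]
\end{description}
In other words, the R\'enyi divergence of order $1+\alpha$ of the joint law from
the product law is finite. For a stationary Markov chain, $\lambda$ exists if and
only if $p$ exists, and the Markov property gives $\Lambda_t=p(Y_t,Y_{t+1})$. In
that case \textbf{A2}$(\alpha)$ reads $p\in L^{1+\alpha}(\pi^{\otimes2})$.

\begin{theo}\label{theo:main}
For given $m$, $r$ and $\alpha$, the following are equivalent.
\begin{enumerate}[(i)]
\item The SLLN \eqref{eq:slln} holds for every sequence satisfying \textbf{A1} and
\textbf{A2}$(\alpha)$ and every $h\in\Lk_{r,m}$.
\item Either $r>1$ and $\alpha\ge\dfrac{m-1}{mr-1}$, or $r=1$ and $\alpha>1$.
\end{enumerate}
\end{theo}

\begin{rem}\label{rem:start}
For a Markov chain, an almost sure statement about $(Y_1,Y_2,\dots)$ under
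$\PP_\pi$ also holds under $\PP_\mu$ whenever $\mu P\ll\pi$. If
$P(x,\cdot)\ll\pi$ for all $x$, every initial law is therefore allowed.
\end{rem}

\begin{rem}
For $r>1$ the critical exponent is less than one, and the condition does not
restrict the speed of mixing. On a countable space $p(x,y)\le1/\pi(y)$, so that
$K_\alpha\le\sum_y\pi(y)^{1-\alpha}$ for \emph{every} $P$ with invariant law $\pi$.
\end{rem}

For $r>1$, the SLLN comes from a maximal inequality, which also describes what
happens on either side of the threshold. Define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\alpha)\eqdef\frac{m-1+\alpha}{\alpha r},
\end{equation}
so that $\kappa\le m$ if and only if $\alpha\ge(m-1)/(mr-1)$.

\begin{theo}\label{theo:max}
Assume \textbf{A1} and \textbf{A2}$(\alpha)$, and let $r>1$. There is a constant
$C$, depending only on $(m,r,\alpha)$, such that the following holds for all
$h\in\Lk_{r,m}$, with $B\eqdef K_\alpha^{(m-1)/(\alpha r)}|h|_r$.
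\begin{enumerate}[(i)]
\item If $\kappa<m$, then
$\big\|\sup_{n\ge m}|U_{n,m}(h)|\,\big\|_{1/\kappa}\le CB$.
\item If $\kappa\ge m$, then for all $z>0$,
\[
\PP\Big(\sup_{n\ge m}n^{m-\kappa}|U_{n,m}(h)|>z\Big)\le C\,(B/z)^{1/\kappa}.
\]
\item If $\kappa>m$, then $U_{n,m}(h)=o(n^{\kappa-m})$ a.s.
\end{enumerate}
\end{theo}

Theorem~\ref{theo:max} and the implication (ii)$\Rightarrow$(i) of
Theorem~\ref{theo:main} are proved in Section~\ref{sec:upper}. We turn to the
lower bounds. The first applies to every chain with a spectral gap.
\begin{description}
\item[A3] The kernel $P$ is aperiodic and positive Harris recurrent with invariant
law $\pi$, and the operator norm of $P^k-\Pi$ on $L^2(\pi)$ tends to zero.
\end{description}
This holds for uniformly ergodic chains, by interpolation between $L^1$ and
$L^\infty$. It also holds for geometrically ergodic reversible Harris chains
\citep{roberts}.

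\begin{theo}\label{theo:lower}
Assume \textbf{A3}. Suppose that $p$ does not exist, or that
\begin{equation}\label{eq:geomean}
\PE_\pi\Big[\prod_{t=1}^{m-1}p(Y_t,Y_{t+1})^{\alpha/(m-1)}\Big]=\infty .
\end{equation}
Then there is a nonnegative $h\in\Lk_{r,m}$ such that
$\PE_\pi[h(Y_1,\dots,Y_m)^{1/\kappa}]=\infty$ and, for every initial law $\mu$,
\[
\limsup_{n\to\infty}n^{m-\kappa}U_{n,m}(h)=\infty\quad\PP_\mu\text{-a.s.}
\]
\end{theo}

The sufficient condition asks for a moment of order $\alpha$ of $p(Y_0,Y_1)$. The
necessary condition asks for the same moment of the geometric mean of $m-1$
consecutive such variables. The two coincide when $m=2$, and they coincide in
every degree for suitable chains.

\begin{coro}\label{coro:lower}
\begin{enumerate}[(i)]
\item Assume \textbf{A3} and let $r>1$. The SLLN holds under $\PP_\pi$ for all
$h\in\Lk_{r,2}$ if and only if $p$ exists and belongs to
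$L^{2r/(2r-1)}(\pi^{\otimes2})$.
\item Let $\alpha<1$. There is a chain on a countable space, with
$P^m(x,\cdot)=\pi$ for all $x$, which satisfies \textbf{A1} and
\textbf{A2}$(\alpha)$ under $\PP_\pi$ and has the following property. For all
$r\ge1$ and $\gamma\in(0,\kappa)$, some nonnegative $h\in\Lk_{r,m}$ satisfies
\[
\PE_\pi[h(Y_1,\dots,Y_m)^{1/\gamma}]=\infty,\qquad
\limsup_{n\to\infty}n^{m-\gamma}U_{n,m}(h)=\infty\quad\PP_\mu\text{-a.s.}
\]
for every initial law $\mu$.
\end{enumerate}
\end{coro}

The chain in (ii) satisfies \eqref{eq:rate} with $V=1$ and $\rho(k)=0$ for
$k\ge m$. When $\alpha<(m-1)/(mr-1)$, the choice $\gamma=m$ gives a counterexample
to the SLLN. The same chain shows that, for $\alpha<1$, the exponents $1/\kappa$ in
Theorem~\ref{theo:max}(i) and $\kappa-m$ in Theorem~\ref{theo:max}(iii) are
optimal. For $1<\kappa\le m$, it provides U-statistics that obey the SLLN although
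their expectation is infinite.

Only the point $r=\alpha=1$ remains. In contrast with the case $r>1$, the critical
exponent does not suffice there.

\begin{theo}\label{theo:endpoint}
There is a sequence satisfying \textbf{A1} and \textbf{A2}$(1)$ such that, for
every $m\ge2$, some nonnegative $h\in\Lk_{1,m}$ has
$\limsup_nU_{n,m}(h)=\infty$ a.s.
\end{theo}

This sequence is not constructed as a Markov chain, and
Theorem~\ref{theo:endpoint} makes no claim about chains.
Corollary~\ref{coro:lower}(ii) and Theorem~\ref{theo:endpoint} together give the
implication (i)$\Rightarrow$(ii) of Theorem~\ref{theo:main}. They are proved in
Sections~\ref{sec:lower} and~\ref{sec:endpoint}.

We end with two illustrations, proved in Section~\ref{sec:examples}. In the first,
Hoeffding's theorem holds unchanged. The second is a standard geometrically
ergodic chain for which Theorem~\ref{theo:main} is exact in every degree.

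\begin{coro}\label{coro:examples}
\begin{enumerate}[(i)]
\item Let $(Y_t)$ be a real stationary ergodic Gaussian sequence whose past and
future have finite mutual information. Then the SLLN holds for all $m$ and all
$h\in\Lk_{1,m}$.
\item Let $Y_{t+1}=(Y_t+\xi_{t+1})/2$, where the $\xi_t$ are independent standard
Cauchy variables, so that $\pi$ is the standard Cauchy law. For any initial law,
the SLLN holds for all $h\in\Lk_{r,m}$ if and only if $r>2-1/m$.
\end{enumerate}
\end{coro}

By the strong Szeg\H{o} theorem \citep[Chapter~6]{simon}, (i) applies when the
spectral density has an integrable logarithm whose Fourier coefficients $c_k$
satisfy $\sum_{k\ge1}k|c_k|^2<\infty$. This includes all causal and invertible
Gaussian ARMA sequences.

\section{Proof of Theorem~\ref{theo:max} and of the sufficiency in
Theorem~\ref{theo:main}}
\label{sec:upper}

We compare the U-statistic with an average over $m$ independent copies of the
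sequence, run forwards or backwards. The dependence enters only through the
inequality
\begin{equation}\label{eq:change}
\PE\big[\Lambda_0^{-1}F(Y_0^-,Y_0^+)\big]\le\int F\,\rmd(Q^-\otimes Q^+),
\qquad F\ge0 .
\end{equation}
Taking $F=1$ and using Jensen's inequality shows that $K_\alpha\ge1$. By
\eqref{eq:change}, cutting the sample at time $t$ into two independent parts costs
a factor $\Lambda_t$.

The next lemma lets us choose the cuts after seeing the path. Subdivision
arguments of this kind go back to \citet{young} and, for maximal inequalities, are
used in \citet{moricz}. The feature needed here is that the bound involves only
the $q$-th roots of the costs.

\begin{lemma}\label{lem:cut}
Let $q>1$, $n\ge1$ and $f_1,\dots,f_{n-1}\in[0,\infty]$. Let $\phi(u,v)$, for
integers $0\le u<v\le n$, be nonnegative reals with $\phi(u,u+1)=0$ and
\[
\phi(u,v)\le\phi(u,t)+\phi(t,v)+(v-u)^qf_t^q,\qquad u<t<v .
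\]
Then $\phi(0,n)\le c_q\big(\sum_{t=1}^{n-1}f_t\big)^q$, where
$c_q\eqdef3^q/(1-(3/4)^{q-1})$.
\end{lemma}

\begin{proof}
We may assume that all $f_t$ are finite. Let $J=(u,v]$ be an interval of length
$|J|=v-u\ge2$. Call an integer $t$ central for $J$ if
$u+|J|/4\le t\le v-|J|/4$. There are at least $\lfloor|J|/2\rfloor\ge|J|/3$ such
integers. Let $t(J)$ be one of them at which $f$ is smallest.

Starting from $(0,n]$, split each interval $J$ at $t(J)$ until all pieces have
length one. Let $\mathcal T$ be the family of the intervals that were split. Then
\[
\phi(0,n)\le\sum_{J\in\mathcal T}\big(|J|f_{t(J)}\big)^q .
\]
The descendants of $J_0\in\mathcal T$ after $g$ generations are disjoint and have
length at most $(3/4)^g|J_0|$. Hence
\[
\sum_{J\in\mathcal T,\ J\subset J_0}|J|^q\le\frac{|J_0|^q}{1-(3/4)^{q-1}} .
\]
For $z>0$, put $\mathcal T_z\eqdef\{J\in\mathcal T:f_{t(J)}>z\}$ and
$N_z\eqdef\#\{t:f_t>z\}$. The maximal elements of $\mathcal T_z$ are disjoint, and
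$f>z$ at all their central integers. Their total length is therefore at most
$3N_z$, which gives $\sum_{J\in\mathcal T_z}|J|^q\le c_qN_z^q$. Write
$f_{t(J)}=\int_0^\infty\1\{J\in\mathcal T_z\}\,\rmd z$. By Minkowski's inequality,
\[
\phi(0,n)^{1/q}\le\int_0^\infty\Big(\sum_{J\in\mathcal T_z}|J|^q\Big)^{1/q}\rmd z
\le c_q^{1/q}\int_0^\infty N_z\,\rmd z=c_q^{1/q}\sum_{t=1}^{n-1}f_t .\qedhere
\]
\end{proof}

Fix a measurable symmetric $h:\Yset^m\to[0,\infty)$ and parameters $\sigma>1/2$ and
$\eta\ge0$. Let $\ba=(a_1,\dots,a_k)$ be positive integers with sum $m$. For
$x^1,\dots,x^k\in\Omega$, define
\begin{equation}\label{eq:T}
T_\ba(x^1,\dots,x^k)\eqdef\sup_{n_1,\dots,n_k\ge1}
\frac{\sum_{I_1,\dots,I_k}h(x^1_{I_1},\dots,x^k_{I_k})}
{(\max_in_i)^{\eta}\prod_{i=1}^kn_i^{\sigma a_i}} .
\end{equation}
Here $I_i$ runs over the subsets of $\{1,\dots,n_i\}$ with $a_i$ elements, and
$x_I\eqdef(x_j)_{j\in I}$. Since $\binom nm\ge(n/m)^m$,
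\begin{equation}\label{eq:UT}
\sup_{n\ge m}n^{m-\eta-\sigma m}\,U_{n,m}(h)\le m^m\,T_{(m)}(Y_0^+) .
\end{equation}

\begin{lemma}\label{lem:split}
Let $\ba=(a,\ba')$ with $a\ge2$, where $\ba'$ may be empty. Fix
$\bx'=(x^2,\dots,x^k)$, and put $q\eqdef\sigma a$ and
\begin{equation}\label{eq:M}
M_t\eqdef\sum_{b=1}^{a-1}T_{(b,a-b,\ba')}(Y_t^-,Y_t^+,\bx') .
\end{equation}
Then
$T_\ba(Y_0^+,\bx')\le c_q\sup_{n\ge1}\big(n^{-1}\sum_{t=1}^nM_t^{1/q}\big)^q$.
\end{lemma}

\begin{proof}
Note that $q>1$. Fix $n=n_1$ and $n_2,\dots,n_k$, and let $N\eqdef\max_in_i$. For
$0\le u<v\le n$, put
\[
\phi(u,v)\eqdef N^{-\eta}\prod_{i=2}^kn_i^{-\sigma a_i}
\sum_{\substack{I\subset(u,v]\\|I|=a}}\ \sum_{I_2,\dots,I_k}
h\big((Y_j)_{j\in I},x^2_{I_2},\dots,x^k_{I_k}\big).
\]
As $a\ge2$, we have $\phi(u,u+1)=0$. The difference
$\phi(u,v)-\phi(u,t)-\phi(t,v)$ is the contribution of the sets $I$ with $b$ points
in $(u,t]$ and $a-b$ points in $(t,v]$, for some $1\le b<a$. Take the lengths
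$(t-u,v-t,n_2,\dots,n_k)$ in \eqref{eq:T}; their maximum is at most $N$. Since $h$
is symmetric, the difference is at most
\[
\sum_{b=1}^{a-1}(t-u)^{\sigma b}(v-t)^{\sigma(a-b)}
T_{(b,a-b,\ba')}(Y_t^-,Y_t^+,\bx')\le(v-u)^qM_t .
\]
Apply Lemma~\ref{lem:cut} with $f_t=M_t^{1/q}$, divide by $n^q$ and take the
supremum.
\end{proof}

For a stationary nonnegative sequence $Z=(Z_t)$ and $\theta\in(0,1]$, set
\[
\Mx_\theta Z\eqdef\sup_{n\ge1}\Big(\frac1n\sum_{t=1}^nZ_t^\theta\Big)^{1/\theta}
\le\Mx_1Z .
\]
The maximal ergodic inequality, and the dominated ergodic theorem in
$L^{1/\theta}$ \citep[Chapter~1]{krengel}, give
\begin{equation}\label{eq:ergodic}
\PP(\Mx_\theta Z>z)\le\frac{\PE[Z_0]}{z},\qquad
\PE[\Mx_\theta Z]\le(1-\theta)^{-1/\theta}\,\PE[Z_0]\quad\text{if }\theta<1 .
\end{equation}

We now iterate Lemma~\ref{lem:split}. The induction is carried out on weighted
inequalities whose weights do not depend on $h$. This form is suggested by the
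factorization theorems of \citet{maurey}, although they are not used.

\begin{prop}\label{prop:decouple}
Assume \textbf{A1} and \textbf{A2}$(\alpha)$. Let $s>0$, and suppose that the
numbers
\begin{equation}\label{eq:theta}
\theta_a\eqdef\frac{a-1+\alpha}{\alpha s\sigma a}
=\frac1{\alpha s\sigma}\Big(1-\frac{1-\alpha}a\Big)
\end{equation}
satisfy $\theta_a<1$ for $2\le a<m$ and $\theta_m\le1$. Let $\Delta\in(0,\infty)$
be such that, for all signs $\epsilon_1,\dots,\epsilon_m\in\{-,+\}$,
\begin{equation}\label{eq:Delta}
\int T_{(1,\dots,1)}^s\,\rmd(Q^{\epsilon_1}\otimes\dots\otimes Q^{\epsilon_m})
\le\Delta^s .
\end{equation}
Then, almost surely,
\[
T_{(m)}(Y_0^+)\le C\,K_\alpha^{(m-1)/(\alpha s)}\,\Delta\,
R^{(m-1+\alpha)/(\alpha s)},
\]
where $R\ge0$ is a random variable with $\PP(R>z)\le C/z$ for all $z>0$. If
$\theta_m<1$, then also $\PE[R]\le C$. The constant $C$ depends only on
$(m,\alpha,s,\sigma)$.
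\end{prop}

\begin{proof}
The value of $C$ may change from line to line. The reversed sequence
$(Y_{1-t})_{t\in\Zset}$ satisfies the same assumptions, with the same $K_\alpha$
and with $Q^-$ and $Q^+$ exchanged.

\emph{Step 1: the weights.} We define $w_a^\pm:\Omega\to[1,\infty)$ for
$1\le a<m$, starting from $w_1^\pm\equiv1$. Given $w_b^\pm$ for all $b<a$, where
$2\le a\le m$, consider the stationary sequence
\[
H_{a,t}\eqdef\Lambda_t^\alpha
+\sum_{b=1}^{a-1}\big\{w_b^-(Y_t^-)+w_b^+(Y_t^+)\big\} .
\]
If $a<m$, define $w_a^+$ by
\[
w_a^+(Y_0^+)=\PE\big[\Mx_{\theta_a}H_a\bigm|Y_0^+\big],
\]
and define $w_a^-$ in the same way from the reversed sequence. By
\eqref{eq:ergodic}, $K_\alpha\ge1$ and induction on $a$,
\begin{equation}\label{eq:weights}
\int w_a^\pm\,\rmd Q^\pm\le CK_\alpha\quad(a<m),\qquad
\PE[H_{a,0}]\le CK_\alpha\quad(a\le m) .
\end{equation}
For $a<m$, introduce the measures
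$\rmd\nu_a^\pm\eqdef(w_a^\pm)^{-(a-1)/\alpha}\,\rmd Q^\pm$.

\emph{Step 2: one cut.} Let $\ba=(a,\ba')$, $\bx'$, $q$ and $M_t$ be as in
Lemma~\ref{lem:split}. Write $\theta=\theta_a$ and $H_t=H_{a,t}$, and put
$G_t\eqdef M_t^sH_t^{-(a-1)/\alpha}$. For fixed $\bx'$, the sequence $(G_t)$ is
stationary. For $1\le b<a$,
\[
H_0^{(a-1)/\alpha}\ge\Lambda_0\;w_b^-(Y_0^-)^{(b-1)/\alpha}\;
w_{a-b}^+(Y_0^+)^{(a-b-1)/\alpha} .
\]
Hence, by \eqref{eq:M} and \eqref{eq:change},
\begin{equation}\label{eq:G}
\PE[G_0]\le C\sum_{b=1}^{a-1}\iint T_{(b,a-b,\ba')}(x,y,\bx')^s\,
\nu_b^-(\rmd x)\,\nu_{a-b}^+(\rmd y) .
\end{equation}
With $\beta\eqdef(a-1)/(a-1+\alpha)$, we have
$\theta\beta=(a-1)/(\alpha sq)$ and $\theta(1-\beta)=1/(sq)$. Thus
$M_t^{1/q}=(H_t^\theta)^\beta(G_t^\theta)^{1-\beta}$. H\"older's inequality for
the averages in Lemma~\ref{lem:split} yields
\begin{equation}\label{eq:path}
T_\ba(Y_0^+,\bx')^s\le C\,(\Mx_\theta H)^{(a-1)/\alpha}\,\Mx_\theta G .
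\end{equation}
Suppose now that $a<m$, so that $\theta<1$. We apply the conditional Jensen
inequality to the convex function $z\mapsto z^{-(a-1)/\alpha}$, then
\eqref{eq:path}, then \eqref{eq:ergodic}:
\begin{equation}\label{eq:step}
\int T_\ba(x,\bx')^s\,\nu_a^+(\rmd x)
\le\PE\Big[T_\ba(Y_0^+,\bx')^s(\Mx_\theta H)^{-(a-1)/\alpha}\Big]
\le C\,\PE[G_0] .
\end{equation}

\emph{Step 3: induction.} We claim that, for every $\ba$ with $k\ge2$ parts and
all signs,
\begin{equation}\label{eq:claim}
\int T_\ba^s\,\rmd(\nu_{a_1}^{\epsilon_1}\otimes\dots\otimes
\nu_{a_k}^{\epsilon_k})\le C\Delta^s .
\end{equation}
For $k=m$ this is \eqref{eq:Delta}. Let $2\le k<m$, and suppose that the claim
holds for $k+1$ parts. Some part $a$ of $\ba$ satisfies $2\le a<m$. By the symmetry
of $h$ we may take it to be the first, and by time reversal we may take
$\epsilon_1=+$. Combine \eqref{eq:step} with \eqref{eq:G}, and integrate in $\bx'$
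against $\nu_{a_2}^{\epsilon_2}\otimes\dots\otimes\nu_{a_k}^{\epsilon_k}$. The
resulting integrals have $k+1$ parts, so \eqref{eq:claim} follows.

Finally, take $\ba=(m)$ in Step 2. By \eqref{eq:G} and \eqref{eq:claim},
$\PE[G_0]\le C\Delta^s$. Set
\[
R\eqdef K_\alpha^{-1}\Mx_{\theta_m}H+\Delta^{-s}\Mx_{\theta_m}G .
\]
The bound on $T_{(m)}$ follows from \eqref{eq:path}. The bounds on $R$ follow from
\eqref{eq:ergodic} and \eqref{eq:weights}.
\end{proof}

It remains to check \eqref{eq:Delta}. For $r=1$ we use the maximal inequality of
\citet{wiener}; see also \citet[Chapter~6]{krengel}. It states that, for $m$
commuting measure-preserving maps of a probability space and an integrable
$F\ge0$, the supremum of the ergodic averages of $F$ over the cubes
$\{0,\dots,n-1\}^m$ exceeds $z$ with probability at most $C_m\|F\|_1/z$. The
constant $C_m$ depends only on $m$.

\begin{lemma}\label{lem:base}
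Inequality \eqref{eq:Delta} holds for every $\Delta\ge C|h|_r$, where $C$ depends
only on $(m,r,s,\sigma)$, in each of the following cases:
\begin{enumerate}[(a)]
\item $r>1$, $s=r$, $\sigma\ge1$ and $\eta=0$;
\item $r=1$, $s<1$, $\sigma<1$ and $\eta=m(1-\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $m$ coordinate shifts of $\Omega^m$ commute and preserve
$Q^{\epsilon_1}\otimes\dots\otimes Q^{\epsilon_m}$. Put
$F\eqdef h(x_1^1,\dots,x_1^m)$, so that $\|F\|_r=|h|_r$. Let $A_\bn F$ be the
ergodic average of $F$ over the box with sides $\bn=(n_1,\dots,n_m)$.

In case (a), $T_{(1,\dots,1)}\le\sup_\bn A_\bn F$. The dominated ergodic theorem,
applied to each shift in turn, bounds the $L^r$ norm of this supremum by
$(r/(r-1))^m|h|_r$.

In case (b),
\[
T_{(1,\dots,1)}=\sup_\bn\ \prod_{i=1}^m\Big(\frac{n_i}{\max_jn_j}\Big)^{1-\sigma}
A_\bn F .
\]
For a vector $\bl=(l_1,\dots,l_m)$ of nonnegative integers with maximum $l_*$, put
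\[
F^*_\bl\eqdef\sup_{j\ge l_*}A_{(2^{j-l_1},\dots,2^{j-l_m})}F .
\]
Rounding each $n_i$ up to a power of two gives
\[
T_{(1,\dots,1)}^s\le4^{ms}\sum_\bl2^{-s(1-\sigma)(l_1+\dots+l_m)}(F^*_\bl)^s .
\]
Let $d_i\eqdef2^{l_*-l_i}$. The averages in $F^*_\bl$ are averages over cubes of
the function $A_{(d_1,\dots,d_m)}F$, for the $d_i$-th powers of the shifts. By
Wiener's inequality, $F^*_\bl>z$ with probability at most $C_m|h|_1/z$. As $s<1$,
it follows that $\|F^*_\bl\|_s\le C|h|_1$ uniformly in $\bl$. Summing over $\bl$
ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:max}]
For (i) and (ii) we may assume $h\ge0$. Take $s=r$, $\eta=0$ and
$\sigma=\max(1,\kappa/m)$. Then $\theta_m=\kappa/(\sigma m)\le1$, with strict
inequality if $\kappa<m$. If $\alpha<1$, then $\theta_a$ is strictly increasing in
$a$ by \eqref{eq:theta}. If $\alpha\ge1$, then $\theta_a\le1/r<1$ for all $a$. In
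both cases Proposition~\ref{prop:decouple} applies. With Lemma~\ref{lem:base}(a)
and \eqref{eq:UT}, it gives
\[
\sup_{n\ge m}n^{m-\max(m,\kappa)}U_{n,m}(h)\le CBR^\kappa
\]
when $|h|_r>0$. When $|h|_r=0$, letting $\Delta\to0$ shows that the left side
vanishes a.s. This proves (i) and (ii).

Assertion (iii) is obvious for bounded kernels. These are dense in $\Lk_{r,m}$, so
(iii) follows by applying (ii) to the approximation error.
\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(i) in Theorem~\ref{theo:main}]
There are constants $C,c>0$, depending on the law of the sequence but not on $h$,
such that
\begin{equation}\label{eq:weak}
\PP\Big(\sup_{n\ge m}|U_{n,m}(h)|>z\Big)\le C\,(|h|_r/z)^{c},
\qquad h\in\Lk_{r,m},\ z>0 .
\end{equation}
For $r>1$ this follows from Theorem~\ref{theo:max}, since $\kappa\le m$. For $r=1$
and $\alpha>1$, choose $s=\sigma\in(1/2,1)$ with
$\sigma^2>(1+\alpha)/(2\alpha)$, and let $\eta=m(1-\sigma)$. Then
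$\theta_a\le\theta_2<1$ for all $a\ge2$. So \eqref{eq:weak} follows in the same way
from Proposition~\ref{prop:decouple}, Lemma~\ref{lem:base}(b) and \eqref{eq:UT}.

Let $h'$ be the symmetrization of $f_1\otimes\dots\otimes f_m$, with all $f_j$
bounded. By Birkhoff's theorem,
\[
U_{n,m}(h')=\prod_{j=1}^m\Big(\frac1n\sum_{t=1}^nf_j(Y_t)\Big)+O(1/n)
\longrightarrow\pi^{\otimes m}(h')\quad\text{a.s.}
\]
Linear combinations of such kernels are dense in $\Lk_{r,m}$. If $h'$ is such a
combination and $|h-h'|_r\le z$, then \eqref{eq:weak} gives
\[
\PP\Big(\limsup_n|U_{n,m}(h)-\pi^{\otimes m}(h)|>2z\Big)\le C\,(|h-h'|_r/z)^c .
\]
Let $|h-h'|_r\to0$, and then $z\to0$.
\end{proof}

\section{Proof of Theorem~\ref{theo:lower} and Corollary~\ref{coro:lower}}
\label{sec:lower}

As in the counterexamples of \citet{abdghw}, we place the kernel on tuples that the
sequence produces much more often than $\pi^{\otimes m}$ predicts.

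\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We first find a measurable $g:\Yset^m\to[0,\infty)$ with
\begin{equation}\label{eq:g}
\pi^{\otimes m}(g^{\kappa r})<\infty,\qquad\PE_\pi[g(Y_1,\dots,Y_m)]=\infty .
\end{equation}
Suppose that $p$ exists. The exponent conjugate to $\kappa r=1+(m-1)/\alpha$ is
$1+\alpha/(m-1)$. By \eqref{eq:geomean}, the density $\prod_{t<m}p(y_t,y_{t+1})$ of
$(Y_1,\dots,Y_m)$ is not in $L^{1+\alpha/(m-1)}(\pi^{\otimes m})$. The converse of
H\"older's inequality then provides $g$.

Suppose that $p$ does not exist. Then the law of $(Y_1,Y_2)$ charges a
$\pi^{\otimes2}$-null set $S$. This law has no atom in $S$, because an atom $(x,y)$
would satisfy $\pi(\{x\})\pi(\{y\})>0$. So $S$ contains disjoint sets
$S_1,S_2,\dots$ with $q_j\eqdef\PP_\pi((Y_1,Y_2)\in S_j)>0$, and we take
$g=\sum_jq_j^{-1}\1_{S_j}(y_1,y_2)$.

Let $h$ be the sum of $g^\kappa$ over all permutations of the arguments. Then
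$h\in\Lk_{r,m}$ and $h\ge g^\kappa$, which gives the first assertion.

Fix $c>0$ and let $E_n\eqdef\{g(Y_{n+1},\dots,Y_{n+m})>cn\}$. By \eqref{eq:g},
$\sum_n\PP_\pi(E_n)=\infty$. For $j-i\ge m$, the Markov property gives
\[
|\mathrm{Cov}_\pi(\1_{E_i},\1_{E_j})|\le\|P^{j-i-m+1}-\Pi\|_{L^2(\pi)}\,
\sqrt{\PP_\pi(E_i)\,\PP_\pi(E_j)} .
\]
These norms are submultiplicative and tend to zero, so they are summable. For
$|j-i|<m$, the same bound holds with $1$ in place of the norm. Therefore
\[
\mathrm{Var}_\pi\Big(\sum_{i\le n}\1_{E_i}\Big)\le C\sum_{i\le n}\PP_\pi(E_i),
\]
and Chebyshev's inequality shows that infinitely many $E_n$ occur $\PP_\pi$-a.s.
Since $c$ is arbitrary,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}n^{-1}g(Y_{n+1},\dots,Y_{n+m})=\infty
\end{equation}
holds $\PP_\pi$-a.s. This event is shift invariant and
$\|\mu P^k-\pi\|_{\mathrm{TV}}\to0$, so it has probability one under every
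$\PP_\mu$. To conclude, use
\[
U_{n+m,m}(h)\ge(n+m)^{-m}g(Y_{n+1},\dots,Y_{n+m})^\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:lower}]
For (i), apply Theorem~\ref{theo:lower} and the implication (ii)$\Rightarrow$(i) of
Theorem~\ref{theo:main} with $m=2$ and $\alpha=1/(2r-1)$, for which $\kappa=2$.

For (ii), let $(\xi_t)_{t\in\Zset}$ be independent, with law $\nu$ on the positive
integers given by
\[
\nu(j)\propto\big(j\log^2(j+1)\big)^{-1/(1-\alpha)} .
\]
Then $\sum_j\nu(j)^{1-\alpha}<\infty$, while $\sum_j\nu(j)^{1-\alpha'}=\infty$ for
every $\alpha'>\alpha$. The sequence $Y_t\eqdef(\xi_{t-m+1},\dots,\xi_t)$ is a
Markov chain with $\pi=\nu^{\otimes m}$ and $P^m(x,\cdot)=\pi$. In particular,
\textbf{A1} and \textbf{A3} hold. Moreover,
\[
p(Y_t,Y_{t+1})=\prod_{j=t-m+2}^t\frac1{\nu(\xi_j)},\qquad
K_\alpha=\Big(\sum_j\nu(j)^{1-\alpha}\Big)^{m-1}<\infty .
\]
For each $1\le t\le m-1$, the product contains the factor $1/\nu(\xi_1)$, and its
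other factors are at least one. So the expectation in \eqref{eq:geomean}, with
$\alpha'>\alpha$ in place of $\alpha$, is at least
$\sum_j\nu(j)^{1-\alpha'}=\infty$. Apply Theorem~\ref{theo:lower} with $\alpha'$ so
close to $\alpha$ that $\kappa(\alpha')\ge\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{theo:endpoint}}
\label{sec:endpoint}

We plant rare coincidences between observations at distance $d$, at a rate
proportional to a number $v_d$. Their effect on the U-statistic is governed by
$\sum_dv_d$, and their contribution to $K_1$ by $\sum_dd\,v_d^2$. The first sum can
be large while the second is small.

\begin{lemma}\label{lem:block}
Let $\delta\in(0,1/2]$ and $z>0$. There is a finite-valued stationary sequence,
which is a factor of an i.i.d.\ sequence, with $K_1\le1+4\delta$ and with the
following property. For some integer $n$ and some symmetric $g\ge0$ with
$\pi^{\otimes2}(g)=1$,
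\[
\PP\big(U_{n,2}(g)\ge z\big)\ge1/2 .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} For an integer $D$, let $\ell_D\eqdef\sum_{d=1}^D1/d$. Put
$v_d\eqdef d^{-1}\sqrt{\delta/\ell_D}$ for $1\le d\le D$, and $v_d\eqdef0$ for
$d>D$. Then
\[
\sum_dd\,v_d^2=\delta,\qquad L\eqdef\sum_dv_d=\sqrt{\delta\ell_D} .
\]
Choose $D$ so that $L^2\ge16z$, then an integer $N\ge4L^2$, and set
$c_d\eqdef v_d/\sqrt N$. These quantities are now fixed. A last parameter
$u\in(0,1)$ will be taken small.

Independently, declare each singleton $\{i\}\subset\Zset$ open with probability
$u$, and each pair $\{i,j\}$, $i<j$, open with probability $uc_{j-i}$. Let $X_t=1$
if $t$ belongs to an open set, and $X_t=0$ otherwise. The sequence of the lemma
takes values in $\{0,1\}^N$ and consists of $N$ independent copies of $(X_t)$.

\emph{The bound on $K_1$.} Let $\mathcal E$ be the finite family formed by the
singletons in $(-D,D]$ and the pairs $\{i,j\}$ with $i\le0<j\le i+D$. Let
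$W^-\subset(-D,0]$ and $W^+\subset(0,D]$ be the sets of sites covered by open
members of $\mathcal E$.

The past $X_0^-$ is a function of $W^-$ and of the states of the sets outside
$\mathcal E$ that lie in $(-\infty,0]$. Likewise, $X_0^+$ is a function of $W^+$ and
of the states of the sets outside $\mathcal E$ that lie in $(0,\infty)$. These two
families of states are independent of each other and of $(W^-,W^+)$. Passing to
functions replaces a density by a conditional expectation of it. Hence, by
Jensen's inequality, the constant $K_1(X)$ of the sequence $(X_t)$ satisfies
\begin{equation}\label{eq:chi}
K_1(X)\le\sum_{I\subset(-D,0]}\ \sum_{J\subset(0,D]}
\frac{\PP(W^-=I,\,W^+=J)^2}{\PP(W^-=I)\,\PP(W^+=J)} .
\end{equation}

We let $u\to0$ in this finite sum. Using singletons only, we get
$\PP(W^-=I)\ge u^{|I|}(1-O(u))$, and similarly for $W^+$. Each member of
$\mathcal E$ covers at most one site on each side, so
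$\PP(W^-=I,W^+=J)=O(u^{\max(|I|,|J|)})$. The terms with $|I|\ne|J|$ therefore tend
to zero.

If $|I|=|J|=k$, then $k$ open members of $\mathcal E$ cover $I\cup J$ only when
they match $I$ with $J$. Thus
\[
\PP(W^-=I,\,W^+=J)=u^k\sum_\tau\prod_{i\in I}c_{\tau(i)-i}+O(u^{k+1}),
\]
where $\tau$ runs over the bijections from $I$ to $J$. By the Cauchy--Schwarz
inequality, the total of these terms in \eqref{eq:chi} has upper limit at most
\[
k!\sum_{|I|=|J|=k}\ \sum_\tau\prod_{i\in I}c_{\tau(i)-i}^2
\le\Big(\sum_{i\le0<j}c_{j-i}^2\Big)^k=\Big(\sum_dd\,c_d^2\Big)^k=(\delta/N)^k .
\]
The inequality holds because each matching appears $k!$ times in the expansion of
the $k$-th power. For $N$ independent copies, $K_1=K_1(X)^N$, and so
\[
\limsup_{u\to0}K_1\le(1-\delta/N)^{-N}\le(1-\delta)^{-1}\le1+2\delta .
\]
Hence $K_1\le1+4\delta$ for small $u$.

\emph{The kernel.} We have $\bar u\eqdef\PE[X_0]\le u(1+2L/\sqrt N)\le2u$. The
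kernel
\[
g(y,y')\eqdef\frac1{N\bar u^2}\sum_{l=1}^Ny(l)\,y'(l),\qquad y,y'\in\{0,1\}^N,
\]
satisfies $\pi^{\otimes2}(g)=1$. Put $n_0\eqdef\lceil1/(uL\sqrt N)\rceil$ and
$n\eqdef n_0+D$. For small $u$, we have $n\le2/(uL\sqrt N)$. The probability that
no copy has an open pair with left end in $[1,n_0]$ is at most
$\exp(-n_0uL\sqrt N)\le e^{-1}$. If there is such a pair, then
\[
U_{n,2}(g)\ge\frac1{n^2N\bar u^2}\ge\frac{L^2}{16}\ge z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:endpoint}]
For $k\ge1$, apply Lemma~\ref{lem:block} with $\delta=2^{-k}$ and $z=4^k$. This
gives a sequence $(Y_t^{(k)})$ with past--future density $\lambda_k$, a kernel
$g_k$ and an integer $n_k$. Take these sequences independent and put
$Y_t\eqdef(Y_t^{(k)})_{k\ge1}$. This is a factor of an i.i.d.\ sequence, so
\textbf{A1} holds.

Under $Q^-\otimes Q^+$, the products $\lambda_1\cdots\lambda_k$ form a martingale
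whose second moments are at most $\prod_j(1+2^{2-j})<\infty$. Its limit in $L^2$ is
a density for the law of $(Y_0^-,Y_0^+)$. Thus \textbf{A2}$(1)$ holds.

Let $g(y,y')\eqdef\sum_k2^{-k}g_k(y^{(k)},y'^{(k)})$, so that
$\pi^{\otimes2}(g)=1$. Redefine $g$ as zero on the $\pi^{\otimes2}$-null set where
the series diverges. By \textbf{A2}$(1)$, almost surely no pair $(Y_i,Y_j)$ with
$i<j$ falls in that set.

The events given by Lemma~\ref{lem:block} are independent and have probability at
least $1/2$, so infinitely many of them occur. On the $k$-th one,
$U_{n_k,2}(g)\ge2^k$. As $g$ is finite, $\limsup_nU_{n,2}(g)=\infty$ a.s. For
general $m$, take $h(y_1,\dots,y_m)=\sum_{i<j}g(y_i,y_j)$, for which
$U_{n,m}(h)=\binom m2U_{n,2}(g)$.
\end{proof}

\section{Proof of Corollary~\ref{coro:examples}}
\label{sec:examples}

\begin{proof}[Proof of (i)]
We use the classical reduction to canonical correlations
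\citep[see][Chapter~IV]{ibragimov}. Fix $n$. After affine changes of coordinates in
$(Y_{1-n},\dots,Y_0)$ and in $(Y_1,\dots,Y_n)$, the two vectors consist of
independent pairs of standard normal variables, with correlations $\varrho_j$.
Their mutual information is $-\frac12\sum_j\log(1-\varrho_j^2)$. It is at most the
mutual information $\mathcal I<\infty$ of the past and the future. Hence
\[
\max_j\varrho_j^2\le1-e^{-2\mathcal I},\qquad\sum_j\varrho_j^2\le2\mathcal I .
\]
Choose $\alpha>1$ with $\alpha^2(1-e^{-2\mathcal I})<1$. Let $\lambda^{(n)}$ be the
joint density of the two vectors with respect to the product of their laws. A
Gaussian integration gives
\[
\int(\lambda^{(n)})^{1+\alpha}\,\rmd(Q^-\otimes Q^+)
=\prod_j(1-\varrho_j^2)^{-\alpha/2}(1-\alpha^2\varrho_j^2)^{-1/2},
\]
which is bounded in $n$. So the martingale $(\lambda^{(n)})$ converges in
$L^{1+\alpha}(Q^-\otimes Q^+)$, and \textbf{A2}$(\alpha)$ holds. Apply
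Theorem~\ref{theo:main} with $r=1$.
\end{proof}

\begin{proof}[Proof of (ii)]
The stationary chain is a factor of $(\xi_t)$, so \textbf{A1} holds. For every $x$,
the law $P(x,\cdot)$ has density
\[
p(x,y)=\frac{2(1+y^2)}{1+(2y-x)^2}\le2(1+y^2)
\]
with respect to $\pi$. Hence $K_\alpha<\infty$ for all $\alpha<1/2$. If $r>2-1/m$,
then $(m-1)/(mr-1)<1/2$, and the SLLN follows from Theorem~\ref{theo:main} and
Remark~\ref{rem:start}.

Let now $r\le2-1/m$. Put $\psi(y)\eqdef|y|/\log(e+|y|)$, which increases with
$|y|$, and
\[
g(y_1,\dots,y_m)\eqdef\psi(y_1)\prod_{i=1}^{m-1}\1\{|2y_{i+1}-y_i|\le1\} .
\]
Where $g>0$, we have $|y_i-2^{1-i}y_1|\le1$ for all $i$. Since $1<mr\le2m-1$,
\[
\pi^{\otimes m}(g^{mr})\le C\int\psi(y)^{mr}(1+y^2)^{-m}\,\rmd y<\infty .
\]
So the sum $h$ of $g^m$ over all permutations of the arguments belongs to
$\Lk_{r,m}$.

The variable $\xi_{n+1}$ is symmetric and $\PP(|\xi_1|\le1)=1/2$. Hence, for $c>0$,
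\[
\PP_\mu\big(g(Y_{n+1},\dots,Y_{n+m})>cn\bigm|Y_0,\dots,Y_n\big)
\ge2^{-m}\,\PP\big(\psi(\xi_1/2)>cn\big) .
\]
Since $\PE[\psi(\xi_1/2)]=\infty$, the right side is not summable along the
multiples $n$ of $m$. L\'evy's conditional Borel--Cantelli lemma gives
\eqref{eq:limsup} $\PP_\mu$-a.s. Therefore $\limsup_nU_{n,m}(h)=\infty$
$\PP_\mu$-a.s.
\end{proof}

\end{document}
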